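# Optimal state certification under gentleness on unitarily invariant convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A measurement is $\alpha$-gentle on a set $\mathcal S$ of quantum states if no outcome moves a state of $\mathcal S$ by more than $\alpha$ in trace distance. Butucea, Johannes and Stein showed that testing whether a $d$-dimensional state is maximally mixed or $\epsilon$-far from it takes $\Theta(d^3/(\alpha^2\epsilon^2))$ copies with fixed single-copy measurements that are gentle on all states. We determine how far this rate can be improved when fewer states have to be protected. For every convex, unitarily invariant $\mathcal S$, and for $\alpha,\epsilon$ below absolute constants, we find the sample complexity of this problem up to universal factors for fixed, randomized and adaptive single-copy measurements.

The cubic rate persists when only states with eigenvalues at most $1/\lfloor\sqrt d\rfloor$ are protected. When only the maximally mixed state is protected, the optimal randomized rate is $\Theta((d/\alpha)^{3/2}/\epsilon^2)$ for $\alpha\ge1/d$, so gentleness costs less than the usual factor $\alpha^{-2}$. For intermediate sets adaptivity can give a polynomial advantage, although it gives none at either extreme. The largest such advantage is of order $d^{1/6}$, and two rounds attain it. The proofs replace the equivalence between gentleness and differential privacy, which fails on general sets, by a characterization through a matrix norm.

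## 1 Introduction

A gentle measurement extracts information from a quantum system and hands the system back almost unchanged. In the definition of Aaronson and Rothblum [AR19], this guarantee refers to a set $\mathcal S$ of inputs. For every $\rho\in\mathcal S$ and every possible outcome $y$, the post-measurement state must satisfy $\|\rho-\rho_{M\to y}\|_{Tr}\le\alpha$. We call $\mathcal S$ the *protected set*.

Butucea, Johannes and Stein [BJS26a] studied the certification problem

$$H_0:\rho=\rho_0\qquad\text{vs.}\qquad H_1:\|\rho-\rho_0\|_{Tr}>\epsilon \tag{1}$$

when each of $n$ copies of $\rho$ is measured gently. For the maximally mixed reference $\rho_*=I/d$ and fixed measurements they obtained $n=\Theta(d^3/(\alpha^2\epsilon^2))$, which is $d/\alpha^2$ times the unconstrained rate. Their definition allows any protected set. Their lower bound protects all states, because it passes through differential privacy, which they deduce from gentleness on orthogonal states and their mixtures.

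An application may need much less. If the copies are reused only when the source passes the test, it is natural to protect the states within distance $\epsilon$ of the reference. If the source is known to be noisy, it is natural to protect the states of high entropy. We determine the price of gentleness for these and all other convex, unitarily invariant protected sets. The choice of set affects the power of $d$, the power of $\alpha$, and whether adaptivity helps.

### 1.1 Related Work

**State Certification.** Without gentleness, certifying $\rho_*$ takes $\Theta(d^2/\epsilon^2)$ copies with fixed single-copy measurements [Yu21, LA24a] and $\Theta(d^{3/2}/\epsilon^2)$ with randomized ones [BCL20]. Adaptivity gives no further gain [CHLL22]. Liu and Acharya [LA24b] proved lower bounds for restricted non-adaptive measurements in terms of norms of a super-operator attached to the measurement. We use the same operator, as well as their idea of perturbing along its least informative directions. Joint measurements of several copies, which we do not consider, are studied in [WC26].

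**Gentleness.** The relation between gentleness and differential privacy is due to [AR19] and was sharpened in [BJS25, BJS26a]. Locally gentle inference was studied for qubits in [BJS25], and high-dimensional estimation in [BJS26b]. The penalty for gentleness in these works is proportional to $\alpha^{-2}$. For randomized measurements that are gentle on all states, [BJS26a] proved the lower bound $\Omega(d^2/(\alpha^2\epsilon^2))$ and asked whether it is sharp. A special case of our theorem confirms that it is.

**Connections to Constrained Inference.** In classical testing under local constraints, lower bounds for private-coin and public-coin protocols involve the trace and the Frobenius norm of an information matrix [ACT20]. For interactive protocols, Acharya, Canonne, Liu, Sun and Tyagi [ACLST22] obtained the geometric mean of the trace and the operator norm. They also designed a family of channels for which interaction helps. Our three rates follow this pattern. Our adaptive test estimates the perturbation and then measures along the estimate, an idea used for local privacy in [BB20, BRS23]. What is new here is the evaluation of the three norms under gentleness on $\mathcal S$, together with quantum protocols and lower bounds that match them.

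## 2 Main Results

Throughout, $d\ge2$ and $\mathcal S$ is a nonempty convex set of states with $U\mathcal SU^*=\mathcal S$ for every unitary $U$. Each copy is measured once, by a measurement that is $\alpha$-gentle on $\mathcal S$. The test must be correct for all states, whether or not they are protected. We write $n_{\rm fix}$, $n_{\rm rand}$ and $n_{\rm ad}$ for the sample complexities of (1) with fixed, randomized and adaptive measurements (see Section 3.2).

For a Hermitian matrix $A$ let

$$\|A\|_{\mathcal S}=\sup_{\rho\in\mathcal S}\operatorname{Tr}[\rho|A|].$$

Call $x\in[0,\infty)^d$ *feasible* if $\|\operatorname{diag}(x)\|_{\mathcal S}\le\alpha$. Define

$$g_1(x)=\sum_jx_j^2,\qquad g_2(x)=\Big(\sum_{j,l}\frac{x_j^2x_l^2}{\max(1,x_j,x_l)}\Big)^{1/2},\qquad g_\infty(x)=\sum_j\frac{x_j^2}{\max(1,x_j)},$$

and let $\Gamma_p$ be the maximum of $g_p$ over feasible vectors.

**Theorem 1 (Minimax Sample Complexity).** *Let $\rho_0=I/d$, $0<\alpha\le1/20$ and $0<\epsilon\le1/15000$. For every nonempty, convex, unitarily invariant $\mathcal S$,*

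$$n_{\rm fix}=\Theta\Big(\frac{d^4}{\epsilon^2\,\Gamma_1}\Big),\qquad n_{\rm rand}=\Theta\Big(\frac{d^3}{\epsilon^2\,\Gamma_2}\Big),\qquad n_{\rm ad}=\Theta\Big(\frac{d^3}{\epsilon^2\sqrt{\Gamma_1\Gamma_\infty}}\Big).$$

*The implied constants do not depend on $\mathcal S,d,\alpha,\epsilon$. The upper bounds hold for every reference state $\rho_0$.*

This combines Theorems 7 and 8. The following corollaries, proved in Appendix B, keep the assumptions of Theorem 1 on $\rho_0,\alpha,\epsilon$.

**Corollary 2 (Protecting a neighbourhood).** *Let $\mathcal S=\{\rho:\|\rho-\rho_*\|_{Tr}\le\eta\}$ with $0\le\eta\le1$, and put $\bar\eta=\max(\eta,1/d)$. Then*

$$n_{\rm fix}\asymp\frac{d^3\bar\eta}{\alpha^2\epsilon^2},\qquad n_{\rm rand}\asymp n_{\rm ad}\asymp\frac{d^2}{\epsilon^2}\Big(\frac{\bar\eta}{\alpha^2}+\frac{\sqrt{\bar\eta}}{\alpha^{3/2}}\Big).$$

**Corollary 3 (Protecting high-entropy states).** *Let $\mathcal S_r=\{\rho:\rho\le I/r\}$ for an integer $1\le r\le d$, and put $a=\alpha r$. For $\mathcal S=\mathcal S_r$,*

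$$\Gamma_1\asymp\alpha^2d+a^2,\qquad\Gamma_2\asymp\alpha^2d+\min(a^2,a^{3/2}),\qquad\Gamma_\infty\asymp\alpha^2d+\min(a^2,a).$$

*In particular, $n_{\rm rand}/n_{\rm ad}\asymp d^{1/6}$ when $\alpha=1/20$ and $r=\lceil d^{2/3}\rceil$. For every convex, unitarily invariant $\mathcal S$ this ratio is $O(d^{1/6})$.*

| Protected set | fixed | randomized | adaptive |
|---|---|---|---|
| none (known) | $d^2$ | $d^{3/2}$ | $d^{3/2}$ |
| $\{\rho_*\}$ | $d^2/\alpha^2$ | $(d/\alpha)^{3/2}+d/\alpha^2$ | $(d/\alpha)^{3/2}+d/\alpha^2$ |
| $\mathcal S_r$, $r=\lceil d^{2/3}\rceil$, $\alpha=1/20$ | $d^{8/3}$ | $d^2$ | $d^{11/6}$ |
| $\mathcal S_r$, $r\le\sqrt d$ | $d^3/\alpha^2$ | $d^2/\alpha^2$ | $d^2/\alpha^2$ |

*Table 1: The order of $\epsilon^2n$ for certifying $\rho_*$. The setting of [BJS26a] is $r=1$.*

**The Price of Gentleness.** The last row shows that the rate of [BJS26a] cannot be improved by protecting only the states of $\mathcal S_{\lfloor\sqrt d\rfloor}$, whose min-entropy is at least about half the maximum. It can be improved by protecting only the states outside $H_1$. Taking $\eta=\epsilon$ gives

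$$n_{\rm fix}\asymp\frac{d^3}{\alpha^2\epsilon}+\frac{d^2}{\alpha^2\epsilon^2}.$$

With this choice, every input is either disturbed by at most $\alpha$ per copy or rejected with probability at least $2/3$. The second row of the table is the limit of all such improvements: it is a lower bound for any protected set that contains $\rho_*$.

**Upper Bounds via Spiked Measurements.** On a smaller protected set, a gentle measurement need not be weak. To protect $\rho_*$ alone, one may measure a subspace of dimension about $\alpha d$ with constant strength and leave its complement untouched. This produces the exponent $3/2$. For $\mathcal S_r$ with $r=\lceil d^{2/3}\rceil$ and constant $\alpha$, such spiked measurements collect the most information in total, while weak binary measurements collect the most in a given direction. An adaptive test uses the first kind to choose a direction for the second.

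**Lower Bounds without Privacy.** Every measurement is perfectly private on the set $\{\rho_*\}$, so privacy cannot describe gentleness in general. We show that gentleness is equivalent, up to constants, to a bound on $\|\cdot\|_{\mathcal S}$ for each centred and normalized measurement effect. Together with the completeness relation, this bounds three norms of the information operator by $\Gamma_1,\Gamma_2,\Gamma_\infty$. All three lower bounds then follow by estimating the Laplacian of the rejection probability.

## 3 Background from (quantum) statistics

We write $C,c$ for positive universal constants, and $\lesssim,\gtrsim,\asymp$ for relations that hold up to such constants.

### 3.1 Quantum states and metrics

We use the Schatten norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_{op}$ and set $\|\cdot\|_{Tr}=\frac12\|\cdot\|_1$. The traceless Hermitian matrices form a Euclidean space $\mathbb H_0$ of dimension $D=d^2-1$, with $\langle A,B\rangle=\operatorname{Tr}[AB]$. Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order.

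By unitary invariance of $\mathcal S$,

$$\|A\|_{\mathcal S}=\sup_{\rho\in\mathcal S}\sum_j\lambda_j(\rho)s_j(A).$$

This is a supremum of nonnegative combinations of Ky Fan norms, so it is a unitarily invariant norm and is monotone in the singular values. Averaging a state over cyclic shifts of its eigenbasis shows that $\rho_*\in\mathcal S$. Hence every feasible $x$ has $\sum_jx_j\le\alpha d$.

Comparing denominators gives

$$g_\infty\le g_2\le\sqrt{g_1g_\infty}\le g_1,\qquad g_p(tx)\le t^2g_p(x)\quad(t\ge1). \tag{2}$$

For $\alpha\le1$ it follows that $\Gamma_\infty\le\Gamma_2\le\Gamma_1\le d^2$ and $\Gamma_\infty\le d$. If $x'$ and $x''$ have disjoint supports, the cross terms of $g_2(x'+x'')^2$ sum to at most $2g_1(x')g_\infty(x'')$. Therefore

$$g_2(x'+x'')\le g_1(x')+g_2(x''). \tag{3}$$

### 3.2 Quantum measurements

As in [BJS26a], a measurement is a countable family $(M_y)$ of matrices whose effects $E_y=M_y^*M_y$ sum to $I$. Outcome $y$ has probability $\operatorname{Tr}[\rho E_y]$ and leaves the state $\rho_{M\to y}=M_y\rho M_y^*/\operatorname{Tr}[\rho E_y]$. Discarding zero effects, we write

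$$E_y=p_y(I+X_y),\qquad p_y=\operatorname{Tr}[E_y]/d.$$

We regard $X=X_y$ as a random matrix and write $\mathbb E_*$ for expectation under $\rho_*$. Then

$$X\in\mathbb H_0,\qquad X\ge-I,\qquad\mathbb E_*X=0. \tag{4}$$

Conversely, every discrete random matrix satisfying (4) defines a family of effects. Under $\rho$, the outcome has density $1+\langle X,\rho\rangle$ with respect to its law under $\rho_*$. Also $\|X\|_F^2=\operatorname{Tr}[(I+X)^2]-d\le D$.

The *information operator* of the measurement is

$$\mathcal K(A)=\mathbb E_*[\langle X,A\rangle X].$$

On $\mathbb H_0$ it is $d$ times the super-operator $\mathcal H$ of [BJS26a]. With $X'$ an independent copy of $X$,

$$\mathbb E_\rho X=\mathcal K(\rho-\rho_*),\qquad\operatorname{Tr}\mathcal K=\mathbb E_*\|X\|_F^2,\qquad\|\mathcal K\|_F^2=\mathbb E_*\langle X,X'\rangle^2.$$

A protocol is *fixed* if its $n$ measurements are chosen deterministically in advance. It is *randomized* if they depend on a shared random seed, and *adaptive* if they may also depend on earlier outcomes. Gentleness is required for every seed and every history. A protocol *solves* (1) if its type I error and its worst type II error sum to at most $1/3$.

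### 3.3 Probabilistic tools

The unit sphere of $\mathbb C^m$ contains a set $\mathcal N$ of at most $81^m$ vectors such that, for every Hermitian $A$,

$$\|A\|_{op}\le2\max_{\psi\in\mathcal N}|\langle\psi|A|\psi\rangle|. \tag{5}$$

We also use Bernstein's inequality. If $\xi_1,\dots,\xi_N$ are independent and $\|\xi_i\|_{L^p}\le Cp\,s$ for all $p\ge1$, then their average deviates from its mean by more than $ts$ with probability at most $2e^{-cN\min(t,t^2)}$. Both facts are in [Ver18, Chapters 2 and 4].

**Lemma 4.** *Let $A,B$ be traceless Hermitian $m\times m$ matrices, $m\ge2$, and let $U$ be Haar distributed. Then*

$$\mathbb E\langle UAU^*,B\rangle^2=\frac{\|A\|_F^2\|B\|_F^2}{m^2-1},\qquad\mathbb E\langle UAU^*,B\rangle^4\lesssim\frac{\|A\|_F^4\|B\|_F^4}{m^4}.$$

*There is a universal $p_0\in(0,1]$ such that every finite sum $Z=\sum_i\langle UAU^*,B_i\rangle^2$ with traceless Hermitian $B_i$ satisfies $\mathbb P(Z\ge\mathbb EZ/2)\ge p_0$.*

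*Proof.* The second moment is Schur orthogonality for the adjoint representation. For $m\ge4$, the Weingarten formula [CS06] writes the fourth moment as

$$\sum_{\sigma,\pi\in S_4}\mathrm{Wg}(\sigma\pi^{-1},m)\operatorname{Tr}_\sigma(A)\operatorname{Tr}_\pi(B),\qquad|\mathrm{Wg}|\lesssim m^{-4}.$$

Here $\operatorname{Tr}_\sigma(A)$ is the product of $\operatorname{Tr}[A^\ell]$ over the cycle lengths $\ell$ of $\sigma$. It vanishes if $\sigma$ has a fixed point, and otherwise has modulus at most $\|A\|_F^4$. For $m\le3$ the bound follows from Cauchy–Schwarz. Minkowski's inequality now gives $\mathbb EZ^2\lesssim(\mathbb EZ)^2$, and the last claim follows from the Paley–Zygmund inequality. ∎

## 4 Gentle measurements

The following result takes the place of the equivalence between gentleness and privacy. It is proved in Appendix A.

**Theorem 5.** *Let $\mathcal S$ be nonempty, convex and unitarily invariant.*

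*(i) If $\|X_y\|_{\mathcal S}\le\alpha/2$ for all $y$, then $M_y=\sqrt{E_y}$ defines a measurement that is $\alpha$-gentle on $\mathcal S$.*

*(ii) If a measurement is $\alpha$-gentle on $\mathcal S$ and $\alpha\le1/20$, then $\|X_y\|_{\mathcal S}\le62\alpha$ for all $y$. The operators $M_y$ need not be positive.*

When all states are protected, $\|\cdot\|_{\mathcal S}$ is the operator norm. The theorem then recovers, up to constants, the eigenvalue condition for privacy in [BJS26a].

We call a measurement *admissible* if it satisfies the hypothesis of (i) and is implemented by positive square roots. Admissibility is preserved by unitary conjugation. It is also preserved by choosing a measurement at random and recording the choice in the outcome.

For a feasible $x$, write $x=x'+x''$, where $x'$ keeps the entries smaller than $2$ and $x''$ keeps the others. Both parts are feasible, and each yields a measurement.

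**Lemma 6.** *Let $\alpha\le1$ and let $x$ be feasible.*

*(i) There is an admissible two-outcome measurement with $\operatorname{Tr}\mathcal K=\|\mathcal K\|_F\gtrsim g_1(x')$.*

*(ii) Suppose $x''\ne0$. There is a projection $P$ of rank $m\ge\max(2,g_\infty(x'')/2)$ with $\|P\|_{\mathcal S}\le\alpha$. There is also an admissible measurement with finitely many outcomes, whose matrices $X_y$ are supported on the range of $P$ and all have the same spectrum, such that*

$$g_1(x'')\lesssim\|X_y\|_F^2\le m^2/16,\qquad\|\mathcal K\|_F\gtrsim g_2(x'').$$

*Consequently, some admissible measurement with finitely many outcomes has $\operatorname{Tr}\mathcal K\gtrsim\Gamma_1$, and some has $\|\mathcal K\|_F\gtrsim\Gamma_2$.*

*Proof.* (i) Let $q_1,\dots,q_h$ be the $h=\lfloor d/2\rfloor$ largest entries of $x'$. Put $Q=\frac14\operatorname{diag}(q_1,\dots,q_h,-q_1,\dots,-q_h)$, with an extra zero if $d$ is odd. Take $X=\pm Q$ with equal probabilities. Then (4) holds, $\|Q\|_{\mathcal S}\le\alpha/2$, and $\operatorname{Tr}\mathcal K=\|\mathcal K\|_F=\|Q\|_F^2\ge g_1(x')/24$.

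(ii) Round each nonzero $x_j''$ down to a power of two $k_j\ge2$. Then $m=\sum_jk_j$ satisfies $g_\infty(x'')/2\le m\le\alpha d\le d$. Choose $m$ orthonormal vectors $e_{j,v}$, indexed by $j$ and $v\in\mathbb Z/k_j\mathbb Z$. For $u$ uniform modulo $\max_jk_j$, set

$$Y_u=\sum_jk_j\,|e_{j,u\bmod k_j}\rangle\langle e_{j,u\bmod k_j}|,\qquad P=\mathbb EY_u,\qquad X_u=\tfrac14(Y_u-P).$$

The matrix $P$ is the projection onto the span of these vectors. We have $\|Y_u\|_{\mathcal S}\le\alpha$ by monotonicity, and $\|P\|_{\mathcal S}\le\alpha$ by convexity of the norm. So $X_u$ satisfies (4) and defines an admissible measurement. Its spectrum does not depend on $u$, and

$$16\langle X_u,X_{u'}\rangle=\sum_j\big(k_j^2\,\mathbf 1\{u\equiv u'\bmod k_j\}-k_j\big).$$

Taking $u=u'$ gives $16\|X_u\|_F^2=\sum_jk_j(k_j-1)$, which proves the first pair of bounds. For independent $u,u'$, the congruence events are nested and have probabilities $1/k_j$. Hence

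$$256\,\|\mathcal K\|_F^2=\sum_{j,l}k_jk_l\big(\min(k_j,k_l)-1\big)\ge g_2(x'')^2/16.$$

For the last assertion, apply (i) and (ii) to maximizers of $g_1$ and $g_2$, using additivity of $g_1$ and (3). ∎

We call the measurement in (ii) the *spiked measurement* of $x''$.

## 5 Quantum state certification

**Theorem 7.** *Let $\mathcal S$ be nonempty, convex and unitarily invariant, let $\alpha,\epsilon\in(0,1]$, and let $\rho_0$ be any state. Then*

$$n_{\rm fix}\lesssim\frac{d^4}{\epsilon^2\Gamma_1},\qquad n_{\rm rand}\lesssim\frac{d^3}{\epsilon^2\Gamma_2},\qquad n_{\rm ad}\lesssim\frac{d^3}{\epsilon^2\sqrt{\Gamma_1\Gamma_\infty}}.$$

*The adaptive bound is attained with two rounds of measurements.*

Put $\Delta=\rho-\rho_0$, so that $\|\Delta\|_F^2\ge4\epsilon^2/d$ under $H_1$. Call a test *weak* if its type I error is at most $p_0/30$ and its power against every alternative is at least $p_0/2$. Run $\lceil4/p_0\rceil$ independent weak tests in parallel, and reject if any of them rejects. Both errors are then at most $1/6$. For the randomized and adaptive bounds it therefore suffices to construct weak tests.

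### 5.1 Non-adaptive algorithms

*Proof of the randomized bound.* Take an admissible measurement with $\mathcal K\neq0$. Draw one Haar unitary $U$, conjugate the measurement by $U$, and apply it to $2n$ copies. The outcomes have the law that the original measurement gives to $\sigma=U^*\rho U$.

Average $X_y$ over each half of the sample, and subtract the known matrix $\mathcal K(U^*\rho_0U-\rho_*)$ from both averages. Call the results $A_1$ and $A_2$. Reject when

$$T=\langle A_1,A_2\rangle>t,\qquad t=\frac{\epsilon^2\|\mathcal K\|_F^2}{dD}.$$

Given $U$, the matrices $A_1,A_2$ are independent with mean $\mu=\mathcal K(U^*\Delta U)$. Their covariance is at most $\mathcal K_\sigma/n$, where $\mathcal K_\sigma(A)=\mathbb E_\sigma[\langle X,A\rangle X]$. With $v=\|\mathcal K_\sigma\|_F/n$, we get

$$\mathbb E[T\mid U]=\|\mu\|_F^2,\qquad\operatorname{Var}(T\mid U)\le2v\|\mu\|_F^2+v^2. \tag{6}$$

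To bound $v$ for an arbitrary state, write

$$\|\mathcal K_\sigma\|_F^2=\mathbb E_*\big[\langle X,X'\rangle^2(1+\langle X,\sigma\rangle)(1+\langle X',\sigma\rangle)\big].$$

Averaging over $U$ removes the terms linear in $\sigma$. By Lemma 4 and polarization,

$$\mathbb E_U[\langle X,\sigma\rangle\langle X',\sigma\rangle]=\frac{\langle X,X'\rangle\,\|\rho-\rho_*\|_F^2}{D}\le1.$$

Thus $\mathbb Ev^2\le\bar v^2$, where $\bar v=\sqrt2\,\|\mathcal K\|_F/n$.

By (6) and Chebyshev's inequality, the type I error is at most $(\bar v/t)^2$. Under $H_1$ we have $\mathbb E\|\mu\|_F^2=\|\mathcal K\|_F^2\|\Delta\|_F^2/D\ge4t$. By Lemma 4, the event $\|\mu\|_F^2\ge2t$ has probability at least $p_0$. Using (6) again,

$$\mathbb P\big(\|\mu\|_F^2\ge2t,\ T\le t\big)\le4\bar v/t+(\bar v/t)^2.$$

The test is therefore weak as soon as

$$n\ge\frac{Cd^3}{\epsilon^2\|\mathcal K\|_F}. \tag{7}$$

Lemma 6 supplies a measurement with $\|\mathcal K\|_F\gtrsim\Gamma_2$. ∎

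*Proof of the fixed bound.* Start from a measurement of Lemma 6 with $\operatorname{Tr}\mathcal K\gtrsim\Gamma_1$. By Carathéodory's theorem, there is a finitely supported random unitary $W$ for which $W^{\otimes3}\otimes\overline W^{\otimes3}$ has the same mean as under Haar measure. The matrices $WX_yW^*$, with outcome $(W,y)$, define a single admissible measurement. Its information operator is $(\operatorname{Tr}\mathcal K/D)\,\mathrm{id}$ on $\mathbb H_0$, whose Frobenius norm is $\gtrsim\Gamma_1/d$.

Apply the preceding test to this measurement. Its first three moments are invariant under conjugation, so neither $\|\mu\|_F$ nor $v$ depends on $U$. We may therefore take $U=I$. Then $v\le\bar v$, and $\|\mu\|_F^2\ge4t$ under $H_1$. Both errors are at most $1/6$ under (7), which holds for $n\ge Cd^4/(\epsilon^2\Gamma_1)$. ∎

### 5.2 A two-round algorithm

A vector attaining $\Gamma_\infty$ may have entries of very different sizes, whereas the noise in an estimate of $\Delta$ has a flat spectrum. We therefore estimate $\Delta$ on blocks of geometrically growing dimension and give each block its own weight.

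*Proof of the adaptive bound.* Let $x$ attain $\Gamma_1$. If $g_1(x')\ge\Gamma_1/2$, then $\Gamma_2\ge g_1(x')/\sqrt2\gtrsim\sqrt{\Gamma_1\Gamma_\infty}$ and the randomized test suffices. Otherwise, take the spiked measurement of $x''$. Let $P$ be its support projection, $m$ the rank of $P$, and $\beta=\|X_y\|_F$. Then $\Gamma_1\lesssim\beta^2\le m^2/16$.

**Step 1: the blocks.** We construct mutually orthogonal projections $P_i$ of ranks $m_i=2^{i-1}m$ and levels $q_i\in(0,1]$ such that

$$\Big\|\sum_iq_iP_i\Big\|_{\mathcal S}\le\alpha,\qquad\max\Big(m,\frac{\Gamma_\infty}{12}\Big)\le\Lambda:=\sum_im_iq_i^2\le\Gamma_\infty. \tag{8}$$

Let $z$ attain $\Gamma_\infty$. The vector $\min(z',1)$ is feasible and has sum of squares at least $g_\infty(z')/2$. Lemma 6(ii) gives a feasible zero-one vector with at least $g_\infty(z'')/2$ ones. So there is a feasible $\tilde q\in[0,1]^d$ with $\sum_j\tilde q_j^2\ge\Gamma_\infty/4$.

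Sort $\tilde q$ decreasingly and cut its coordinates into consecutive blocks of sizes $m,2m,4m,\dots$. Keep the complete blocks, let $q_i$ be the last entry of block $i$, and discard blocks with $q_i=0$. Block $i+1$ has at most $2m_i$ entries, each at most $q_i$. Hence $\Gamma_\infty/4\le m+2\Lambda$. If $\Lambda\ge m$, this proves the lower bound in (8). If $\Lambda<m$, then $m\ge\Gamma_\infty/12$, and we use instead the single block $P$ with level $1$. In both cases the other two inequalities in (8) follow from feasibility.

Put $w_i=m_iq_i^2/\Lambda$, so that $\sum_iw_i=1$. Rotate all blocks by one Haar unitary $U$. For a Hermitian matrix $A$, let $A^{(i)}$ be the traceless part of its compression to rotated block $i$. Define

$$Z=\sum_i\frac{w_i}{m_i^2}\|\Delta^{(i)}\|_F^2.$$

Lemma 4 gives $\mathbb E\|\Delta^{(i)}\|_F^2=(m_i^2-1)\|\Delta\|_F^2/D$. Under $H_1$ we thus have $\mathbb EZ\ge3\epsilon^2/d^3$, and

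$$\mathbb P(Z\ge\epsilon^2/d^3)\ge p_0. \tag{9}$$

From now on we condition on $U$.

**Step 2: the first round.** Assign $n_i=\lceil w_in\rceil+m_i$ copies to block $i$. Measure each of them with the spiked measurement, embedded in this block and conjugated by a fresh Haar unitary of the block.

Under $\rho_*$, the observed matrix $X$ is a Haar conjugate of a fixed traceless matrix $X_0$ with $\|X_0\|_F=\beta$. Under $\rho$, its law has density $f=1+\langle X,\rho^{(i)}\rangle$. By Lemma 4,

$$\mathbb E_*f^2\le1+\frac{\beta^2}{m_i^2-1}\le2,\qquad\mathbb E_\rho X=\frac{\beta^2}{m_i^2-1}\rho^{(i)}.$$

Let $\bar X_i$ be the sample mean, and set

$$\hat\Delta_i=\frac{m_i^2-1}{\beta^2}\bar X_i-\rho_0^{(i)},\qquad v_i=\frac{m_i^2}{w_in\beta^2}.$$

The estimator $\hat\Delta_i$ is unbiased for $\Delta^{(i)}$. For a traceless Hermitian $A$ on the block, Cauchy–Schwarz and Lemma 4 give $\mathbb E_\rho\langle X,A\rangle^2\lesssim\beta^2\|A\|_F^2/m_i^2$. Therefore

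$$\operatorname{Var}\langle\hat\Delta_i,A\rangle\lesssim v_i\|A\|_F^2. \tag{10}$$

We also need an operator-norm bound. Fix a unit vector $\psi$ in the block. Under $\rho_*$, the variable $\langle\psi|X|\psi\rangle$ has the law of $\langle g|X_0|g\rangle/\|g\|^2$ for a standard complex Gaussian vector $g\in\mathbb C^{m_i}$. This ratio is independent of $\|g\|$. Since $X_0$ is traceless, Jensen's inequality gives, for $p\ge1$,

$$m_i\big\|\langle\psi|X|\psi\rangle\big\|_{L^p}\le\Big\|\sum_j\lambda_j(X_0)(|g_j|^2-1)\Big\|_{L^p}\lesssim p\beta.$$

The last step is the moment bound for a weighted sum of independent centred exponential variables. As $\mathbb E_*f^2\le2$, Cauchy–Schwarz gives the same bound under $\rho$, with a larger constant.

Apply Bernstein's inequality with $s=\beta/m_i$ and $t=L\sqrt{m_i/n_i}$, where $L\ge1$. Since $n_i\ge m_i$, we have $n_i\min(t,t^2)\ge Lm_i$. By (5),

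$$\|\hat\Delta_i-\Delta^{(i)}\|_{op}\le2L\sqrt{m_iv_i} \tag{11}$$

fails with probability at most $2\cdot81^{m_i}e^{-cLm_i}$. The $m_i$ are distinct integers. For a large universal $L$, (11) therefore holds for all $i$ with probability at least $7/8$.

**Step 3: the second round.** Define

$$G=\sum_i\frac{q_i\hat\Delta_i}{\sqrt{m_iv_i}},\qquad R=\max\Big(1,\max_i\frac{\|\hat\Delta_i\|_{op}}{\sqrt{m_iv_i}}\Big),\qquad Q=\frac G{2R}.$$

Whatever the first-round outcomes, $Q$ is traceless and $|Q|\le\frac12\sum_iq_iUP_iU^*$. By (8), the effects $(I\pm Q)/2$ define an admissible measurement.

Apply it to $n$ fresh copies. The outcomes $\pm1$ have mean $\langle Q,\rho\rangle$. Reject if their average exceeds $\langle Q,\rho_0\rangle+b/\sqrt n$, where $b=\sqrt{30/p_0}$. By Chebyshev's inequality, the type I error is at most $p_0/30$.

**Step 4: the power.** Suppose $Z\ge\epsilon^2/d^3$, and put $\kappa=n\beta\sqrt\Lambda\,Z$. Since $\beta^2\Lambda\gtrsim\Gamma_1\Gamma_\infty$, we can make $\kappa$ exceed any prescribed constant by taking

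$$n=\Big\lceil\frac{Cd^3}{\epsilon^2\sqrt{\Gamma_1\Gamma_\infty}}\Big\rceil.$$

The coefficients of $G$ are $q_i/\sqrt{m_iv_i}=\beta\sqrt{n\Lambda}\,w_i/m_i^2$. By (10) and independence between blocks,

$$\mathbb E\langle G,\Delta\rangle=\frac\kappa{\sqrt n},\qquad\operatorname{Var}\langle G,\Delta\rangle\lesssim\sum_i\frac{q_i^2}{m_i}\|\Delta^{(i)}\|_F^2=\Lambda Z\lesssim\frac\kappa n.$$

The last inequality uses $\Lambda\le\Gamma_1\lesssim\beta^2$. For large $\kappa$, it follows that $\langle G,\Delta\rangle\ge\kappa/(2\sqrt n)$ with probability at least $7/8$.

Next, $\beta\le m\le m_i$ and $\Lambda\ge1$ give

$$\frac{\|\Delta^{(i)}\|_F^2}{m_iv_i}\le\frac{n\beta^2Z}{m_i}\le\kappa.$$

So (11) implies $R\le2L+\sqrt\kappa$. With probability at least $3/4$, therefore,

$$\sqrt n\,\langle Q,\Delta\rangle\ge\frac{\kappa}{4(2L+\sqrt\kappa)}\ge2b.$$

In that case the second round rejects with probability at least $1-b^{-2}\ge29/30$. Together with (9), this shows that the test is weak. It uses at most $2n+2d$ copies, and $d\lesssim n$ because $\Gamma_1\Gamma_\infty\le d^3$. ∎

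## 6 Optimality of the algorithms

**Theorem 8.** *Let $\mathcal S$ be nonempty, convex and unitarily invariant. Let $\rho_0=I/d$, $0<\alpha\le1/20$ and $0<\epsilon\le1/15000$. Then*

$$n_{\rm fix}\gtrsim\frac{d^4}{\epsilon^2\Gamma_1},\qquad n_{\rm rand}\gtrsim\frac{d^3}{\epsilon^2\Gamma_2},\qquad n_{\rm ad}\gtrsim\frac{d^3}{\epsilon^2\sqrt{\Gamma_1\Gamma_\infty}}.$$

*These bounds hold even under the promise $\|\rho-\rho_*\|_{op}\le1/(2d)$.*

We first bound the information in one measurement. The trace bound holds outcome by outcome. The other two bounds use completeness, which prevents large eigenvalues of $X$ from occurring in the same direction too often.

**Proposition 9.** *If a measurement is $\alpha$-gentle on $\mathcal S$ with $\alpha\le1/20$, then*

$$\operatorname{Tr}\mathcal K\lesssim\Gamma_1,\qquad\|\mathcal K\|_F\lesssim\Gamma_2,\qquad\|\mathcal K\|_{op}\lesssim\Gamma_\infty.$$

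*Proof.* Write $g_p(X)$ for $g_p$ evaluated at the singular values of $X$. By Theorem 5(ii) and (2), we have $g_p(X)\le62^2\,\Gamma_p$ for every outcome. This proves the trace bound. By (4), the positive and negative parts of $X$ satisfy

$$\mathbb E_*X_+=\mathbb E_*X_-\le I. \tag{12}$$

For the operator norm, let $B=\max(I,|X|)$, defined by functional calculus. Then $B\le I+X_+$. For Hermitian $A$, Cauchy–Schwarz gives

$$\langle X,A\rangle^2\le\operatorname{Tr}[X^2B^{-1}]\operatorname{Tr}[BA^2]=g_\infty(X)\operatorname{Tr}[BA^2].$$

By (12), the expectation of the right side is $\lesssim\Gamma_\infty\|A\|_F^2$.

For the Frobenius norm, write $X=X^\circ+Y$, where $Y$ keeps the eigenvalues greater than $1$. Let $\mathcal K^\circ$ and $\mathcal K^Y$ be the second-moment operators of the two parts, acting on all Hermitian matrices. Then $0\le\mathcal K\le2\mathcal K^\circ+2\mathcal K^Y$. Since $\|X^\circ\|_{op}\le1$,

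$$\|\mathcal K^\circ\|_F\le\operatorname{Tr}\mathcal K^\circ=\mathbb E_*\|X^\circ\|_F^2\le\mathbb E_*g_2(X)\lesssim\Gamma_2.$$

It remains to bound $\|\mathcal K^Y\|_F^2=\mathbb E_*\langle Y,Y'\rangle^2$, where $Y'$ is an independent copy of $Y$. Let $y_j\ge0$ be the eigenvalues of $Y$. For $0<z<\|Y\|_F^2$, choose $u$ with $\sum_j\min(y_j,u)^2=z$ and put $Y_z=(Y-uI)_+$. For $z\ge\|Y\|_F^2$ put $Y_z=0$. In both cases $0\le Y_z\le Y$ and $\|Y-Y_z\|_F^2\le z$. Hence

$$0\le\langle Y,Y'\rangle\le z+\langle Y_z,Y'\rangle+\langle Y,Y'_z\rangle.$$

By (12) we have $\mathbb E_*Y\le I$, so independence yields

$$\mathbb E_*(\langle Y,Y'\rangle-z)_+\le2\,\mathbb E_*\operatorname{Tr}Y_z. \tag{13}$$

Changing variables by $dz=2u\,\#\{j:y_j>u\}\,du$ gives

$$\int_0^\infty\operatorname{Tr}Y_z\,dz=\sum_{j,l}\int_0^{y_j}2u(y_l-u)_+\,du\le\sum_{j,l}y_jy_l\min(y_j,y_l)\le g_2(X)^2.$$

The last step uses that every nonzero $y_j$ exceeds $1$. Finally, $w^2=2\int_0^\infty(w-z)_+\,dz$ for $w\ge0$. Integrating (13) therefore gives $\|\mathcal K^Y\|_F^2\le4\,\mathbb E_*g_2(X)^2\lesssim\Gamma_2^2$. ∎

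Next we show that the rejection probability of a successful test has a large Laplacian somewhere. Let $\mathcal B=\{\Delta\in\mathbb H_0:\|\Delta\|_{op}\le1/(2d)\}$. For a subspace $V\subseteq\mathbb H_0$, let $\nabla_V^2$ denote the sum of the second derivatives along an orthonormal basis of $V$.

**Lemma 10.** *Let $\epsilon\le1/15000$ and $\dim V\ge D/2$. Let $\phi$ be a polynomial on $\mathbb H_0$ that is nonnegative on $\mathcal B$. Suppose that $\phi(0)\le1/3$, and that $\phi(\Delta)\ge2/3$ whenever $\Delta\in\mathcal B$ and $\|\Delta\|_{Tr}>\epsilon$. Then $\sup_{\mathcal B}\nabla_V^2\phi\gtrsim d^3/\epsilon^2$.*

*Proof.* Let $(B_t)$ be standard Brownian motion in $V$, started at $0$, and put $R=121\epsilon/\sqrt d$. Let $\tau$ be the first time at which $\|B_t\|_F=R$ or $\|B_t\|_{op}=60R/\sqrt d$. By the bound on $\epsilon$, the path stays in $\mathcal B$ up to time $\tau$. Optional stopping gives $\mathbb E\tau\le R^2/\dim V\le2R^2/D$. Hence $\tau\le t_0:=40R^2/D$ with probability at least $19/20$.

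For a unit vector $\psi$, the process $\langle\psi|B_t|\psi\rangle$ is a Brownian motion with variance rate at most $1$. By (5), the Gaussian maximal inequality and $D\ge3d^2/4$,

$$\mathbb P\Big(\sup_{t\le t_0}\|B_t\|_{op}\ge\frac{60R}{\sqrt d}\Big)\le2\cdot81^d\exp\Big(-\frac{900D}{80d}\Big)\le2e^{-4d}<\frac1{20}.$$

So $\|B_\tau\|_F=R$ with probability at least $9/10$. On this event

$$\|B_\tau\|_{Tr}\ge\frac{\|B_\tau\|_F^2}{2\|B_\tau\|_{op}}\ge\frac{R\sqrt d}{120}>\epsilon.$$

Dynkin's formula now gives

$$\frac9{10}\cdot\frac23-\frac13\le\mathbb E\phi(B_\tau)-\phi(0)=\frac12\,\mathbb E\int_0^\tau\nabla_V^2\phi(B_t)\,dt\le\frac{R^2}D\sup_{\mathcal B}\nabla_V^2\phi.$$

Since $D/R^2\asymp d^3/\epsilon^2$, the claim follows. ∎

*Proof of Theorem 8.* Consider a protocol that solves (1) under the promise. Let $\phi(\Delta)$ be its rejection probability on $\rho_*+\Delta$. Write $X_t$ for the matrix observed at step $t$, and $\mathcal K_t$ for the information operator of the measurement used at that step. The likelihood ratio of the transcript against $\rho_*$ is

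$$\ell(\Delta)=\prod_{t=1}^n(1+\langle X_t,\Delta\rangle).$$

The $X_t$ are uniformly bounded. So $\phi=\mathbb E_*[\mathbf 1_{\rm reject}\,\ell]$ is a polynomial, and we may differentiate under the expectation. It satisfies the assumptions of Lemma 10.

Fix $\Delta\in\mathcal B$. Since $\rho_*+\Delta\ge\rho_*/2$, every factor of $\ell$ is at least $1/2$. Define the scores and their partial sums by

$$\xi_t=\frac{X_t}{1+\langle X_t,\Delta\rangle},\qquad S_t=\sum_{u\le t}\xi_u.$$

Under $\rho_*+\Delta$, given the seed and the past, $\xi_t$ has mean zero and covariance at most $2\mathcal K_t$.

Let $\Pi$ be the orthogonal projection onto $V$. Each factor of $\ell$ is affine in $\Delta$, so $\nabla_V^2\ell=2\ell\sum_t\langle\Pi S_{t-1},\xi_t\rangle$. The summands are martingale differences, and Cauchy–Schwarz gives

$$|\nabla_V^2\phi(\Delta)|^2\le4\sum_t\mathbb E_\Delta\langle\Pi S_{t-1},\xi_t\rangle^2. \tag{14}$$

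*Adaptive protocols.* Take $V=\mathbb H_0$. By Proposition 9,

$$\mathbb E_\Delta\langle S_{t-1},\xi_t\rangle^2\lesssim\Gamma_\infty\,\mathbb E_\Delta\|S_{t-1}\|_F^2\lesssim n\Gamma_1\Gamma_\infty.$$

Hence $|\nabla_V^2\phi|\lesssim n\sqrt{\Gamma_1\Gamma_\infty}$ on $\mathcal B$.

*Randomized protocols.* Given the seed, the scores are independent. The sum in (14), conditioned on the seed, is then at most

$$4\sum_{u<t}\operatorname{Tr}[\Pi\mathcal K_u\Pi\mathcal K_t]\le2\Big\|\Pi\Big(\sum_t\mathcal K_t\Big)\Pi\Big\|_F^2. \tag{15}$$

Take $V=\mathbb H_0$, apply Proposition 9 and average over the seed. This gives $|\nabla_V^2\phi|\lesssim n\Gamma_2$ on $\mathcal B$.

*Fixed protocols.* Now $\mathcal J=\sum_t\mathcal K_t$ is deterministic. Let $V\subseteq\mathbb H_0$ be spanned by its eigenvectors with eigenvalue at most $2\operatorname{Tr}\mathcal J/D$. Then $\dim V\ge D/2$ and $\|\Pi\mathcal J\Pi\|_F\le2\operatorname{Tr}\mathcal J/\sqrt D$. By (15) and Proposition 9, $|\nabla_V^2\phi|\lesssim n\Gamma_1/d$ on $\mathcal B$.

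In each case, comparison with Lemma 10 gives the stated bound. ∎

The states allowed by the promise in Theorem 8 belong to $\mathcal S_r$ whenever $r\le2d/3$. For these $r$, the rates of Corollary 3 therefore remain optimal when the unknown state is known to lie in the protected set. Our results do not determine the complexity for protected sets that lack unitary invariance, such as a small ball around a general reference state. They also do not cover joint measurements or repeated measurements of the same copy.

## A Proof of Theorem 5

We use two standard inequalities [Bha97]. For all square matrices, $\|AB\|_1\le\sum_js_j(A)s_j(B)$. For Hermitian matrices, the Lidskii–Mirsky inequality states that $\sum_j|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_1$.

Fix an outcome $y$ and write $X=X_y$. Rescaling $M_y$ does not change the post-measurement state, so we may assume $M_y^*M_y=I+X$.

*Proof of (i).* Write $\sqrt{I+X}=I+N$. Functional calculus gives $|N|\le|X|$ and $N^2\le|X|$. For $\rho\in\mathcal S$, put $\tilde\rho=(I+N)\rho(I+N)$. Then

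$$\|\tilde\rho-\rho\|_1\le2\|N\rho\|_1+\operatorname{Tr}[\rho N^2]\le3\|X\|_{\mathcal S}.$$

Normalizing $\tilde\rho$ changes it in $\|\cdot\|_1$ by $|\operatorname{Tr}\tilde\rho-1|=|\operatorname{Tr}[\rho X]|\le\|X\|_{\mathcal S}$. Hence $\|\rho_{M\to y}-\rho\|_{Tr}\le2\|X\|_{\mathcal S}\le\alpha$. ∎

*Proof of (ii).* Work in an eigenbasis of $X$, with eigenvalues $x_1\ge\dots\ge x_d\ge-1$ summing to zero. Suppose that $\operatorname{diag}(p)\in\mathcal S$ and $F=\sum_jp_j(1+x_j)>0$. By the polar decomposition of $M_y$, the post-measurement state has eigenvalues $\tilde p_j=p_j(1+x_j)/F$. Gentleness and the Lidskii–Mirsky inequality give

$$\|\tilde p^{\downarrow}-p^{\downarrow}\|_1\le2\alpha, \tag{16}$$

where the arrow denotes decreasing rearrangement. Taking $p$ uniform shows that

$$\frac1d\sum_j(x_j)_-=\frac1{2d}\sum_j|x_j|\le\alpha. \tag{17}$$

Now let $\nu$ be the spectrum of a state of $\mathcal S$, in an order chosen below, and put $p_j=(\nu_j+1/d)/2$. Then $\operatorname{diag}(p)\in\mathcal S$, $p_j\ge1/(2d)$ and $F\ge1/2$.

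*The positive part.* Order $\nu$ decreasingly. Both $p$ and $\tilde p$ are then decreasing, so (16) reads $\sum_jp_j|(1+x_j)/F-1|\le2\alpha$. Since $p_j\ge1/(2d)$,

$$\Big|\frac1F-1\Big|\le\frac1d\sum_j\Big|\frac{1+x_j}F-1\Big|\le4\alpha.$$

In particular $F\le5/4$, and

$$\sum_jp_j(x_j)_+\le\sum_jp_j|1+x_j-F|+|F-1|\le6\alpha F\le7.5\,\alpha. \tag{18}$$

As $\nu_j\le2p_j$, this gives $\|X_+\|_{\mathcal S}\le15\alpha$. By the rearrangement inequality, $\sum_jp_j(x_j)_+\le7.5\,\alpha$ holds for every ordering of $\nu$.

*The negative part.* Order $\nu$ increasingly. We claim that $1-F\le16\alpha$, and may assume $F<1$. The function $\Psi(p)=\sum_j\min(p_j,2/d)$ is symmetric and $1$-Lipschitz in $\ell_1$. So (16) gives $\Psi(\tilde p)-\Psi(p)\le2\alpha$. On the other hand,

$$\min(\tilde p_j,2/d)\ge\min(p_j/F,2/d)-\tfrac2d(x_j)_-.$$

The difference $\min(p_j/F,2/d)-\min(p_j,2/d)$ is nonnegative for all $j$. At least $d/2$ indices have $\nu_j\le2/d$, and thus $1/(2d)\le p_j\le3/(2d)$. For these indices the difference is at least $\min(1/F-1,1)/(2d)$. Summing over $j$ and using (17),

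$$2\alpha\ge\tfrac14\min(1/F-1,1)-2\alpha.$$

Since $16\alpha<1$, we obtain $1-F\le1/F-1\le16\alpha$, as claimed. Therefore

$$\sum_jp_j(x_j)_-=\sum_jp_j(x_j)_++1-F\le23.5\,\alpha.$$

Both $\nu_j$ and $(x_j)_-$ increase with $j$, so this gives $\|X_-\|_{\mathcal S}\le47\alpha$. Adding the two parts yields $\|X\|_{\mathcal S}\le62\alpha$. ∎

## B Proofs of the corollaries

A vector with $s$ entries equal to $h$ and all others zero has

$$g_1=sh^2,\qquad g_2=s\min(h^2,h^{3/2}),\qquad g_\infty=s\min(h^2,h). \tag{19}$$

*Proof of Corollary 2.* The ball contains $\rho_*$ and every state $(1-\eta)\rho_*+\eta|\psi\rangle\langle\psi|$. So a feasible $x$ satisfies $\sum_jx_j\le\alpha d$ and $\max_jx_j\le h:=\alpha/\bar\eta$. With (2), this gives

$$\Gamma_1\le\alpha dh,\qquad\Gamma_\infty\le\alpha d\min(h,1),\qquad\Gamma_2\le\alpha d\min(h,\sqrt h).$$

Conversely, $\|\operatorname{diag}(x)\|_{\mathcal S}\le\frac1d\sum_jx_j+\eta\max_jx_j$ for $x\ge0$. The vector with $\lfloor d\bar\eta\rfloor\ge d\bar\eta/2$ entries equal to $h/2$ is therefore feasible. By (19), it attains all three bounds up to constants. Now apply Theorem 1. ∎

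*Proof of Corollary 3.* For $\mathcal S_r$, a vector is feasible exactly when its $r$ largest entries sum to at most $a$. The vector formed by these entries has $g_1\le a^2$ and $g_\infty\le\min(a^2,a)$, and hence $g_2\le\min(a^2,a^{3/2})$ by (2). The remaining entries are at most $\alpha$, so their squares sum to at most $\alpha^2d$. Together with (3), this proves the upper bounds on $\Gamma_1,\Gamma_2,\Gamma_\infty$. The feasible vectors $(a,0,\dots,0)$ and $(\alpha,\dots,\alpha)$ give the matching lower bounds.

For $\alpha=1/20$ and $r=\lceil d^{2/3}\rceil$ we get $\Gamma_1\asymp d^{4/3}$ and $\Gamma_2\asymp\Gamma_\infty\asymp d$. By Theorem 1,

$$\frac{n_{\rm rand}}{n_{\rm ad}}\asymp\frac{\sqrt{\Gamma_1\Gamma_\infty}}{\Gamma_2}\asymp d^{1/6}.$$

For a general $\mathcal S$, a vector attaining $\Gamma_1$ has entries at most $\sqrt{\Gamma_1}$. Hence $\Gamma_2^2\ge\Gamma_1^2/\max(1,\sqrt{\Gamma_1})$. If $\Gamma_1\le1$, then $\sqrt{\Gamma_1\Gamma_\infty}\le\Gamma_1\le\Gamma_2$. Otherwise $\Gamma_1\le\Gamma_2^{4/3}$, while $\Gamma_\infty\le\min(\Gamma_2,d)\le\Gamma_2^{2/3}d^{1/3}$. In both cases $\sqrt{\Gamma_1\Gamma_\infty}\le d^{1/6}\,\Gamma_2$. ∎
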